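# Center Set-Queries of Any Size, and the Limits of Hashing for Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A center query is a set of $k$ points in $\mathbb R^d$. It asks for one of $n$ data points that is close to all of them. Kaplan and Tenenbaum (SWAT 2020) solved the $c$-approximate problem for $k=2$ and $c>3/(2\sqrt2)$, under a restriction on the distance between the two query points. They left larger sets open.

We remove all three restrictions. Let $1<c<\sqrt2$ and $\alpha=c^2-1$. For every $\eta>0$ we give a structure of polynomial size with query time $\tilde O(dk+k^{1/\alpha^2+\eta})$. We also give a structure of linear size with query time $\tilde O(dk)+n^{1-\Omega(1)}$ whenever $k=n^\kappa$ and $\kappa<\alpha^2$.

We determine exactly what data-independent hashing can achieve with polynomial space once $k=\omega(\log n)$. Its optimal query exponent is $\big(\alpha\sqrt\kappa+\sqrt{(1-\alpha^2)(1-\kappa)}\big)^2$ for $\kappa\le\alpha^2$, and $1$ for larger $\kappa$. In particular, for $k=\log^2 n$ such schemes need polynomial query time, while our first structure needs time $\tilde O(d)$.

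## 1 Introduction

This paper studies near neighbor search when the query is a set of points and the answer must be close to each of them. The *center euclidean distance* between a set-query $Q\subset\mathbb R^d$ and a point $x$ is
$$ed_{cen}(Q,x)=\max_{q\in Q}\|x-q\|.$$
When users and items are represented by vectors, an item of small center distance is one that no member of a group strongly dislikes. In the $(r,cr)$ version of the problem, some data point has center distance at most $r$, and we must return one of center distance less than $cr$.

For a single query point, Locality Sensitive Hashing (LSH) [12] gives sublinear query time for every $c>1$. Related data-independent methods work in near-linear space [2, 8], or answer queries in time $\tilde O(d)$ using polynomial space [12].

Kaplan and Tenenbaum [13] introduced set-query LSH (SLSH). Their main theorem is an $(r,cr)$ structure for the center distance in the unit ball. It requires that $Q=\{q_1,q_2\}$, that $c>3/(2\sqrt2)$, and that $\frac12\|q_1-q_2\|<(1-\phi)r$ for a parameter $\phi$ fixed in advance. They do not evaluate its query exponent, and they ask for explicit exponents and for a method that handles larger sets.

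For larger sets in high dimension, the best earlier guarantee that we know is a factor arbitrarily close to $\sqrt2$ from above. It is obtained by searching near the center of the minimum enclosing ball of $Q$ [14, 15].

### Our contribution

Throughout, $n$ is the number of data points, $k$ bounds the size of a query, and $\alpha=c^2-1$.

**Set-queries of any size.** For every $1<c\le\sqrt2$ and $\eta>0$ we answer center queries in time
$$\tilde O\big(dk+k^{1/\alpha^2+\eta}\big)$$
after polynomial preprocessing (Theorem 7). The degree of the polynomial is large, but depends only on $c$ and $\eta$. We assume nothing about the positions of the points. The structure is a data-dependent tree of constant depth. The main difficulty is that a query visits too many nodes to read all of $Q$ at each of them.

**The optimal exponent of hashing schemes.** Let $1<c<\sqrt2$, and let $k=n^{\kappa+o(1)}$ with $k=\omega(\log n)$. We consider *list-of-points schemes*, which include the structures built from SLSH families. With polynomial space, their optimal query exponent in high dimension is exactly
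$$\rho^*=\begin{cases}\left(\alpha\sqrt\kappa+\sqrt{(1-\alpha^2)(1-\kappa)}\right)^2&\text{if }\kappa<\alpha^2,\\[2pt] 1&\text{otherwise}\end{cases}\tag{1}$$
(Theorem 9). Such schemes therefore need time $n^{1-\alpha^2-o(1)}$ already for $k=\log^2n$. The exponent of our tree is arbitrarily close to $\kappa/\alpha^2$, which is smaller than $\rho^*$ for every $\kappa<\alpha^2$.

**Linear space.** We give a list-of-points scheme of size $O(dn)$ with query time $O(dk\log n+n^\rho)$, whenever $\kappa<\rho<1$ and
$$\alpha\sqrt\rho>\sqrt\kappa+2c\sqrt{1-\rho}\tag{2}$$
(Theorem 11). For $c<\sqrt2$, such a $\rho$ exists for every $\kappa<\alpha^2$. So for any space bound between linear and polynomial, these schemes can have a query exponent below $1$ precisely when $\kappa<(c^2-1)^2$.

### Other related work

Wang [19] studies center queries in the plane. Huang and Xu [11] handle high-dimensional queries defined by the difference of two balls. Alon and Klartag [1] show that, for fixed small $\varepsilon$ and large $k$, recording $k$ inner products up to error $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log k)$ bits. This suggests the order of magnitude of our exponent $1/\alpha^2$.

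Several of our tools come from earlier work.

- We normalize the input with random Fourier features [18] and the enclosing ball argument of [14]. Tabulating over a grid in logarithmic dimension is from [12].
- Enclosing balls and radial shells are used for farthest neighbors by Goel, Indyk and Varadarajan [9] and by Hajiaghayi and Monemizadeh [10]. The gap $c^2-1$ and the exponent $1-\alpha^2$ also appear in [10].
- Removing dense caps and enclosing them in smaller balls is due to Andoni and Razenshteyn [3].
- Gaussian filters and their products appear in [2, 5, 8]. Our linear-space hash is a form of correlated sampling, as in [7]. For $\kappa=0$, condition (2) gives the known data-independent exponent $4c^2/(c^2+1)^2$ for a single query point [2, 8].
- The list-of-points model is from [2], and hashing lower bounds based on noise stability go back to [17].

## 2 Preliminaries

Let $P\subset\mathbb R^d$ be the set of $n$ data points, and let $2\le k\le n$. A set-query is a nonempty set $Q$ of at most $k$ points. We call $x$ *near* if $ed_{cen}(Q,x)\le r$, and *far* if $ed_{cen}(Q,x)\ge cr$. For each fixed $Q$ that has a near data point, an *$(r,cr)$ structure* returns, with probability at least $2/3$, a data point that is not far.

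### List-of-points schemes

**Definition 1.** A *list-of-points scheme* is a random countable collection of sets $A_i\subseteq\mathbb R^d$, together with a set of indices $I(Q)$ for every set-query $Q$. These objects are measurable and are chosen independently of $P$. The scheme has *replication* $S$ and *cost* $T$ if, for all $Q$ and $x$:

1. $\mathbb E\,|\{i: x\in A_i\}|\le S$ and $\mathbb E\,|I(Q)|\le T$.
2. If $x$ is near, then $x\in\bigcup_{i\in I(Q)}A_i$ with probability at least $1/2$.
3. If $x$ is far, then $\mathbb E\,|\{i\in I(Q):x\in A_i\}|\le T/n$.

The corresponding structure stores the lists $P\cap A_i$ and searches those with $i\in I(Q)$. The cost bounds the expected number of lists opened and the expected number of far points in them.

An SLSH family is a distribution over pairs of hash functions, one for set-queries and one for points. Near pairs collide with probability at least $p_1$, and far pairs with probability at most $p_2$. The usual concatenation and repetition turn it into a list-of-points scheme with $S,T=O(n^\rho/p_1)$, where $\rho=\log p_1/\log p_2$.

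### Additional definitions

We use a real RAM with rounding, elementary functions, and uniform and Gaussian samples. Query times are expected times. The approximation factor and all accuracy parameters are constants, $n$ is sufficiently large, and $\tilde O$ hides powers of $\log n$.

We write $B(o,R)$ for the closed ball of radius $R$ around $o$. In dimension $D$, let $G_\varepsilon=(\varepsilon/\sqrt D)\mathbb Z^D$. Rounding each coordinate toward zero maps a point into $G_\varepsilon$, moves it by at most $\varepsilon$, and does not increase its norm. By a volume argument, a ball of constant radius contains $2^{O(D)}$ grid points. A trie locates any of them in time $O(D)$.

We often use that a centered Gaussian $N$ of variance at most $s^2$ satisfies $\Pr[N\ge u]\le e^{-u^2/(2s^2)}$ for $u>0$. Proofs omitted from the body are given in the appendices.

## 3 From center distance to halfspaces

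We first move the input into a bounded ball of logarithmic dimension. There we find two concentric balls, one containing the query and the other containing its near points.

**Lemma 2.** Fix $1<c'<c$. There are constants $\delta,\Lambda>0$, a dimension $D=\Theta(\log n)$, a set $Z\subset B(0,\Lambda)\subset\mathbb R^D$ of $n^{O(1)}$ grid points, and a random map $\varphi:\mathbb R^d\to B(0,\Lambda)$ with the following properties.

The map is independent of $P$, and is stored and evaluated at cost $O(d\log n)$. From $\varphi(Q)$, in time $O(k\log n)$, we either reject $Q$ or compute a *frame* $(z,a,b)$. Here $z\in Z$, $a\ge0$, $b$ is a positive multiple of $\delta$, $a^2+b^2=1$, and $\varphi(Q)\subseteq B(z,a)$. For fixed $Q$ and $x$, with probability at least $1-n^{-3}$:

1. If $x$ is near, then $Q$ is not rejected, $\|\varphi(x)-z\|\le b$, and $\|\varphi(x)-\varphi(q)\|\le1$ for all $q\in Q$.
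2. If $x$ is far, then $\|\varphi(x)-\varphi(q)\|\ge c'$ for some $q\in Q$.

In all our constructions we identify points with their images, and let *near* and *far* refer to the conclusions of items 1 and 2. This adds at most $n^{-2}$ to the failure probability. A rejected query opens no list and returns nothing.

### Halfspace queries

Fix $\varepsilon>0$ and let $V=G_\varepsilon\cap B(0,1)$, so that $|V|=n^{O(1)}$. A *constraint* is a function
$$\ell(x)=\langle v_\ell,x\rangle-\theta_\ell,\qquad v_\ell\in V,\quad\theta_\ell\ge0.$$
A *halfspace query* is a set $H$ of at most $k$ constraints. We write $H(x)=\max_{\ell\in H}\ell(x)$.

For $z\in Z$ and an integer $0\le i\le1/\varepsilon$, the *shell* $(z,i)$ is the set $\{x: i\varepsilon\le\|x-z\|^2<(i+1)\varepsilon\}$. We map it into the unit ball by $\hat x=(x-z)/\sqrt{(i+1)\varepsilon}$. For a query with frame $(z,a,b)$, the shells $(z,i)$ with $i\varepsilon\le b^2$ are *active*. There are $O(1)$ active shells. They are disjoint, and they cover all near points.

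**Lemma 3.** Fix $0<\gamma<\alpha$. If $c'$ is close enough to $c$ and $\varepsilon$ is small enough, then for each active shell we can compute, in time $O(k\log n)$, a halfspace query $H$ with the following property. Every near point $x$ of the shell has $H(\hat x)\le0$, and every far point $x$ of the shell has $H(\hat x)\ge\gamma$.

### Codebooks

For $0<h\le1$, set
$$t=\frac{\sqrt{2\ln(2k)}}{h},\qquad m=\left\lceil\varepsilon^{-2}(2k)^{(1+\varepsilon)^2/h^2}\right\rceil.$$
An *$h$-codebook* is a sequence $g_1,\dots,g_m$ of independent vectors with distribution $N(0,I_D/t^2)$.

Let $y\in B(0,1)$, let $E$ be a two-dimensional linear subspace containing $y$, and let $\Pi$ be the orthogonal projection onto $E$. The *code* of $(y,E)$ is the first index $j$ with $\|\Pi g_j-y\|\le\varepsilon$, if there is one. A halfspace query $H$ defines the *buckets*
$$H_j=\{\ell\in H:\ell(g_j)\ge h+2\varepsilon\},\qquad j=1,\dots,m.$$

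**Lemma 4.** Fix $H$, $y$ and $E$ independently of the codebook.

1. After preprocessing the codebook in time polynomial in $m$ and $n$, we can compute all buckets in expected time $O(m+k\log n)$.
2. The code $j$ of $(y,E)$ exists with probability at least $1/2$.
3. Condition on values of $\Pi g_1,\dots,\Pi g_m$ for which the code exists. Then every constraint satisfies $|\ell(g_j)-\ell(y)-N_\ell|\le\varepsilon$, where $N_\ell$ is a centered Gaussian of variance at most $(1-\|\Pi v_\ell\|^2)/t^2$.

## 4 Center euclidean distance for set-queries of any size

Let $1<c\le\sqrt2$ and $\eta>0$. Choose $\gamma<\alpha$ and $\varepsilon$ so that Lemma 3 applies and $h=\gamma-3\varepsilon$ satisfies
$$h\ge\varepsilon\qquad\text{and}\qquad(1+\varepsilon)^2/h^2\le1/\alpha^2+\eta.\tag{3}$$

The idea is to remove dense caps from a set of points in a ball. If the center of the ball nearly satisfies all constraints, then half of the remaining points are valid answers. Otherwise, a constraint violated by the center confines the near points to a smaller ball.

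**Preprocessing phase.** We build a tree for every shell that contains data points. Let $X$ be the set of their images $\hat x$. A node is a triple $(A,o,R)$ with $\emptyset\ne A\subseteq X$, and the root is $(X,0,1)$. To create the children of a node, start with $A'=A$.

1. While $A'\neq\emptyset$ and, for some $v\in V$, the set $C=\{x\in A':\langle v,x-o\rangle\ge h\}$ has at least $|A'|/(2k)$ points, create the *cap child* $(C,\ o+hv,\ \sqrt{R^2-h^2})$ and remove $C$ from $A'$.
2. Call the final set $A'$ the *remainder*. For each $v\in V$ for which $C_v=\{x\in A':\langle v,x-o\rangle\le-\varepsilon\}$ is nonempty, create the *cut child* $(C_v,\ o-\varepsilon v,\ \sqrt{R^2-\varepsilon^2})$.

**Lemma 5.** All radii are well defined, and every node satisfies $A\subseteq B(o,R)$. A node has at most $2k\ln n+1$ cap children. The tree has depth at most $1/\varepsilon^2$ and can be built in time $n^{O(1)}$.

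We say that a constraint $\ell$ *cuts* the node if $\ell(o)\ge\varepsilon$. In that case, every $x\in A'$ with $H(x)\le0$ belongs to the cut child of $v_\ell$.

Scanning $H$ at every visited node would lose up to a factor of $k$. The next lemma avoids this loss by spending less time on smaller balls.

**Lemma 6.** After $n^{O(1)}$ additional preprocessing time, the following holds for each fixed $H$. We first spend $O(m\log n+k\log^2n)$ expected time. Then, at any node $(A,o,R)$ with a nonempty remainder, we can run a *test* that takes time $O(k^{R^2/h^2}\log^2n)$. With probability at least $1-1/n$, the test at every such node outputs either a constraint of $H$ that cuts the node, or a point $y\in A$ with $H(y)<\gamma$.

**Query phase.** For each active shell, compute $H$ by Lemma 3 and visit the root of its tree. At a visited node, visit all cap children, and run the test if the remainder is nonempty. If the test outputs a point, stop and return the corresponding data point. If it outputs a constraint $\ell$, also visit the cut child of $v_\ell$, provided that this child exists.

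This gives the main theorem.

**Theorem 7.** Fix $1<c\le\sqrt2$ and $\eta>0$. For all $r>0$ and $2\le k\le n$, there is an $(r,cr)$ structure for the center euclidean distance and arbitrary set-queries of size at most $k$, with query time
$$O\left(dk\log n+(k\log n)^{1/(c^2-1)^2+\eta}\log^2n\right).$$
Its size and preprocessing time are $O(dn\log n)+n^{O(1)}$, where the exponent depends only on $c$ and $\eta$.

*Proof.* There are $n^{O(1)}$ shells, so Lemmas 5 and 6 give the preprocessing bound.

For correctness, assume that Lemma 2 succeeds for all data points and that Lemma 6 succeeds for all active shells. This has probability $1-O(1/n)$. By Lemma 3, a returned point is not far. Suppose that $x$ is a near data point and nothing is returned. Then $\hat x$ lies in a visited root and $H(\hat x)\le0$. Whenever $\hat x$ lies in a visited node, it also lies in a cap child or in the cut child selected by the test. That child is visited too, which is impossible in a finite tree.

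For the query time, consider the visited nodes whose path from the root has exactly $i$ cap edges. At most one cut child of any node is visited. So such a node is determined by the sequence of edge types on its path and by its $i$ choices of cap children. The depth is constant, so there are $O((k\log n)^i)$ such nodes.

Each of them has $R^2\le1-ih^2$. Hence $i\le1/h^2$, and together they take time
$$O\left((k\log n)^i\cdot k^{1/h^2-i}\log^2n\right)=O\left((k\log n)^{1/h^2}\log^2n\right).$$
We sum over the $O(1)$ values of $i$ and the active shells. Adding the time to compute $\varphi(Q)$ and the initial cost in Lemma 6, and using (3), gives the claim. ∎

## 5 The optimal exponent of hashing schemes

In this section $1<c<\sqrt2$, $d=\omega(\log n)$, and $k=n^{\kappa+o(1)}$ with $k=\omega(\log n)$. The value $\kappa=0$ is allowed. The function
$$\Psi(\rho)=\alpha\sqrt\rho-\sqrt{(1-\alpha^2)(1-\rho)}$$
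is strictly increasing on $[0,1]$, and $\Psi(1)=\alpha$. Since $\Psi(\rho)=\cos(\arccos\alpha+\arccos\sqrt\rho)$, for $\kappa<\alpha^2$ the number $\rho^*$ in (1) is the solution of $\Psi(\rho)=\sqrt\kappa$. In particular, $\kappa/\alpha^2<\rho^*<1$ in that case.

### The scheme

We draw three independent $h$-codebooks, with $h$ specified in Appendix C. For every shell, codebook and index $j$, we define one set. It consists of the points $x$ of the shell for which $(\hat x,E)$ has code $j$, where $E\ni\hat x$ is chosen by a fixed measurable rule. In each active shell, a query opens the sets whose buckets $H_j$ are empty.

### The lower bound

Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$, and fix $\gamma\in(\alpha,1)$. Draw $q_1,\dots,q_k$ and $x$ independently from $\mu$, draw a uniform index $J\in\{1,\dots,k\}$, and set
$$Q=\{q_1,\dots,q_k\},\qquad y=-\gamma q_J+\sqrt{1-\gamma^2}\,x.$$
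At the appropriate scale, $x$ is near and $y$ is far with high probability.

A single query point can exploit polynomial space by selecting rare sets that $y$ is especially unlikely to hit. For a large set-query, the next lemma shows that such sets are too rare to be useful.

**Lemma 8.** Fix $0<\rho<1$ and let $\sigma=\max(0,\gamma\sqrt\rho-\sqrt\kappa)^2/(1-\gamma^2)$. If $\mu(A)\ge n^{-\rho}$, then with probability $1-n^{-\omega(1)}$ over $Q$,
$$\Pr[y\in A\mid Q]\ge n^{-\sigma-o(1)}\mu(A).\tag{4}$$
The error terms do not depend on $A$.

**Theorem 9.** Under the assumptions of this section:

1. For every $\rho>\rho^*$ there is a list-of-points scheme with replication $n^{O(1)}$ and cost $O(n^\rho)$.
2. Every list-of-points scheme with replication $n^{O(1)}$ has cost at least $n^{\rho^*-o(1)}$.

## 6 Center euclidean distance in linear space

With linear space we cannot prepare a structure for every $z\in Z$. Instead, each data point chooses a cell without reference to $z$. The query generates candidate cells from $z$, and each of its points vetoes a small fraction of them.

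Let $c>1$, $k\le n^{\kappa+o(1)}$ and $0\le\kappa<\rho<1$, and assume (2). Choose $c'<c$ so that (2) still holds with $c'$ and $\alpha'=c'^2-1$ in place of $c$ and $\alpha$. Fix $0<\eta<\rho-\kappa$.

**Preprocessing phase.** For each of the $O(1)$ possible values of $b$, set
$$t=\frac{\sqrt{2\rho\ln n}}{b},\qquad\tau=\frac t{\sqrt L},\qquad M=\left\lceil L\,2^{L+2}e^{\tau^2\Lambda^2}\right\rceil.$$
Here $L$ is a constant integer, large enough that $M\log n=O(n^\eta)$. Define
$$w_x(g)=\exp\left(\tau\langle g,x\rangle-\tau^2\|x\|^2/2\right).$$
This is the density of $N(\tau x,I_D)$ with respect to $N(0,I_D)$.

A *table* consists of $L$ sequences of $M$ pairs $(g,u)$, where $g\sim N(0,I_D)$ and $u$ is uniform in $[0,M]$. All these variables are independent. A *cell* is a choice of one pair $(g_i,u_i)$ from each sequence. For a cell we write $U=\prod_i u_i$ and $W_x=\prod_iw_x(g_i)$.

A point $x$ selects from each sequence the first pair with $u\le w_x(g)$, and is stored in the resulting cell. If some sequence has no such pair, $x$ is omitted from the table. We keep the nonempty cells and their sizes in a dictionary.

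**Query phase.** Given the frame $(z,a,b)$, use a table built for $b$, and set
$$\xi=\sqrt{2\ln(2^{L+2}k)},\qquad K=\exp(t^2/2+ta\xi).$$
A cell is a *candidate* if $u_i\le n^{\rho/L}w_z(g_i)$ for all $i$. A point $q\in Q$ *vetoes* a cell if $U>KW_q$. The query *reports* the points stored in the candidates that are not vetoed.

**Lemma 10.** For a fixed query and a random table:

1. The expected number of candidates is at most $n^\rho$. Those that are not vetoed can be found in expected time $O(n^\rho\log n)$.
2. A near point is reported with probability at least $(2e)^{-L}/2$.
3. A far point is reported with probability at most $2^Ln^{\rho-1}$.

Checking every reported point against $Q$ would cost another factor of $k$. We avoid this by letting a constant number of independent tables vote, as described in Appendix D.

**Theorem 11.** Fix $c>1$ and $0\le\kappa<\rho<1$ satisfying (2), and let $k\le n^{\kappa+o(1)}$. There is an $(r,cr)$ structure for the center euclidean distance with size $O(dn)$ and query time $O(dk\log n+n^\rho)$. For any fixed $\eta>0$, it can be built in time $O(dn\log n+n^{1+\eta})$. Its cells form a list-of-points scheme with replication $O(1)$ and cost $O(n^\rho)$.

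## 7 Conclusions and directions for future work

Center queries can be answered for every $c>1$ with polynomial space, in time polynomial in $d$, $k$ and $\log n$. For data-independent hashing we found the exact exponent with polynomial space, and the query size $n^{(c^2-1)^2}$ at which this exponent reaches $1$.

Our lower bound does not cover data-dependent structures, and we do not claim that Theorem 7 is optimal. With sufficiently fine parameters, its query visits only $\tilde O(k^{\lfloor1/\alpha^2\rfloor})$ nodes. Can the running time be reduced to this bound? It would also be interesting to reduce the space in Theorem 7, and to find the optimal exponent for linear space.

## A Missing proofs from Section 3

**Proof of Lemma 2.** Scale so that $r=1$, and choose $\delta\in(0,1/3)$ with $c''=c'/(1-3\delta)<c$.

*The map.* For an even $D$, a constant $s>0$, and independent standard Gaussian vectors $g_i\in\mathbb R^d$, define the unit vector
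$$\psi(x)=\sqrt{2/D}\,\big(\cos(s\langle g_i,x\rangle),\ \sin(s\langle g_i,x\rangle)\big)_{i=1}^{D/2}.$$
Then $\|\psi(x)-\psi(q)\|^2$ is an average of $D/2$ independent variables in $[0,4]$. Their mean is $\Phi(\|x-q\|)$, where $\Phi(u)=2-2e^{-s^2u^2/2}$.

The function $\Phi$ is increasing, and $\Phi(c)/\Phi(1)\to c^2$ as $s\to0$. We can therefore fix $s,\zeta>0$ with $\Phi(c)-\zeta\ge c''^2(\Phi(1)+\zeta)$. Let
$$\Lambda=\frac{1-3\delta}{\sqrt{\Phi(1)+\zeta}},\qquad\varphi=\Lambda\psi.$$
By Hoeffding's inequality, for a suitable $D=\Theta(\log n)$ the average is within $\zeta$ of its mean except with probability $n^{-4}$. Take a union bound over $q\in Q$. With probability at least $1-n^{-3}$, every distance $\|x-q\|\le1$ becomes at most $1-3\delta$, and every distance $\|x-q\|\ge c$ becomes at least $c'$.

*The frame.* We now work with the images. Let $B(z^*,a^*)$ be the minimum enclosing ball of $Q$, so $a^*\le\Lambda$. The algorithm of Bădoiu and Clarkson [4] finds, in time $O(jkD)$, a point of the convex hull of $Q$ within distance $a^*/\sqrt j$ of $z^*$. Take $j$ to be a large constant and round the result to $Z=G_{\delta/2}\cap B(0,\Lambda)$. This gives $z\in Z$ with $\|z-z^*\|\le\delta$.

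Let $a_0=\max_{q\in Q}\|q-z\|$. Let $b$ be the largest positive multiple of $\delta$ with $a_0^2+b^2\le1$, and let $a=\sqrt{1-b^2}\ge a_0$. Reject $Q$ if there is no such $b$.

The center $z^*$ is a convex combination $\sum\lambda_qq$ of query points at distance exactly $a^*$ from it. So if $x$ is within $1-3\delta$ of all query points, then
$$\|x-z^*\|^2+(a^*)^2=\sum\lambda_q\|x-q\|^2\le(1-3\delta)^2.$$
We have $\|x-z\|\le\|x-z^*\|+\delta$ and $a_0\le a^*+\delta$. The triangle inequality in the plane gives
$$\sqrt{(\|x-z\|+\delta)^2+a_0^2}\le1-3\delta+\sqrt5\,\delta\le1.$$
Hence $b$ exists and $b\ge\|x-z\|$. ∎

**Proof of Lemma 3.** Let $(z,i)$ be active and put $\beta=\sqrt{(i+1)\varepsilon}$. For $q\in Q$ define
$$u_q=-\frac{2\beta(q-z)}{1+\varepsilon},\qquad\theta_q=\frac{1-i\varepsilon-\|q-z\|^2}{1+\varepsilon}+\varepsilon.$$
Since $2\beta a\le\beta^2+a^2\le1+\varepsilon$, we have $\|u_q\|\le1$. Since $i\varepsilon+\|q-z\|^2\le b^2+a^2=1$, we have $\theta_q\ge0$. Round $u_q$ to $v_q\in V$, and let $H$ consist of the constraints $\ell_q=\langle v_q,\cdot\rangle-\theta_q$. For $x$ in the shell,
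$$\ell_q(\hat x)=\frac{\|x-q\|^2-1-(\|x-z\|^2-i\varepsilon)}{1+\varepsilon}+\langle v_q-u_q,\hat x\rangle-\varepsilon.$$
If $\|x-q\|\le1$, this is at most $0$. If $\|x-q\|\ge c'$, it is at least $(c'^2-1-\varepsilon)/(1+\varepsilon)-2\varepsilon$. The last expression tends to $\alpha>\gamma$ as $c'\to c$ and $\varepsilon\to0$. ∎

**Proof of Lemma 4.**

1. For each $v\in V$, store the values $\langle v,g_j\rangle$ in decreasing order. The buckets that contain $\ell$ form a prefix of the list of $v_\ell$. Since $\theta_\ell\ge0$ and $\|v_\ell\|\le1$, we have $\Pr[\ell\in H_j]\le e^{-t^2h^2/2}=1/(2k)$. So the expected total length of the prefixes is at most $m/2$.

2. On the disk of radius $\varepsilon$ around $y$ in $E$, the density of $\Pi g_j$ is at least $\frac{t^2}{2\pi}e^{-t^2(1+\varepsilon)^2/2}$. As $t^2\ge2$, each index qualifies with probability at least $\varepsilon^2(2k)^{-(1+\varepsilon)^2/h^2}\ge1/m$. Some index therefore qualifies with probability at least $1-1/e$.

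3. The code is determined by the projections, and the components orthogonal to $E$ are independent of them. So $N_\ell=\langle v_\ell,g_j-\Pi g_j\rangle$ is a centered Gaussian of variance $\|v_\ell-\Pi v_\ell\|^2/t^2$. Finally, $\ell(g_j)-\ell(y)-N_\ell=\langle v_\ell,\Pi g_j-y\rangle$, which has absolute value at most $\varepsilon$. ∎

## B Missing proofs from Section 4

**Proof of Lemma 5.** If $\|x-o\|\le R$, $\|v\|\le1$ and $\langle v,x-o\rangle\ge s\ge0$, then
$$\|x-o-sv\|^2\le R^2-2s^2+s^2=R^2-s^2.$$
Apply this with $(v,h)$ for cap children and with $(-v,\varepsilon)$ for cut children. Children are nonempty, so their squared radii are nonnegative, and the containment follows by induction. Every edge reduces the squared radius by at least $\varepsilon^2$, which bounds the depth.

After $j$ caps have been removed, at most $ne^{-j/(2k)}$ points remain. This bounds the number of cap children. Finally, a node has at most $n+|V|$ children, and exhaustive search over $V$ finds them in polynomial time. Since the depth is constant, the total time is polynomial. ∎

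**Proof of Lemma 6.** We draw and preprocess $\lceil C\ln n\rceil$ independent $h$-codebooks, where $C$ is a large constant. This takes polynomial time because $m=n^{O(1)}$. Given $H$, we compute all their buckets by Lemma 4. The test depends on the radius of the node.

*Case $R\ge h$.* The node stores $\lceil C\ln n\rceil$ independent uniform samples from its remainder $A'$. The test scans $H$ for a constraint that cuts the node. If there is none, it evaluates $H$ on the samples and outputs one with $H(y)<\gamma$. This takes time $O(k\log^2n)$, which is within the bound because $R^2/h^2\ge1$.

Suppose that no constraint cuts the node. By the definition of the remainder, each $\ell\in H$ has $\langle v_\ell,y-o\rangle\ge h$ for fewer than $|A'|/(2k)$ points $y\in A'$. So at least half of the points of $A'$ have $H(y)<h+\varepsilon<\gamma$. The test fails with probability at most $2^{-C\ln n}$.

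*Case $R<h$.* During preprocessing, fix $y\in A'$ and a two-dimensional linear subspace $E$ that contains both $y$ and $o$. Store the code of $(y,E)$ in each codebook. Let $F=(2k)^{R^2/h^2}$.

In each codebook where the code $j$ exists, the test examines the first $\lfloor2F\rfloor+1$ constraints of $H_j$, or all of them if there are fewer. If an examined constraint cuts the node, the test outputs it. If this happens in no codebook, it outputs $y$. The time is $O(F\log^2n)$, as required.

The output can be wrong only if some $\ell^*\in H$ has $\ell^*(y)\ge\gamma=h+3\varepsilon$. Such a constraint cuts the node, because $\ell^*(o)\ge\gamma-R>\varepsilon$. Consider one codebook, and condition as in item 3 of Lemma 4. If $N_{\ell^*}\ge0$ then $\ell^*\in H_j$, so $\ell^*\in H_j$ with probability at least $1/2$.

Now let $\ell$ be a constraint that does not cut the node, and put $p=\|\Pi v_\ell\|\le1$. Since $y-o\in E$, we have $\ell(y)<\varepsilon+pR$. Thus $\ell\in H_j$ requires $N_\ell>h-pR>0$, which is impossible if $p=1$. For $p<1$ we use the identity
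$$(h-pR)^2-(1-p^2)(h^2-R^2)=(ph-R)^2\ge0$$
to obtain
$$\Pr[\ell\in H_j]\le\exp\left(-\frac{t^2(h-pR)^2}{2(1-p^2)}\right)\le\exp\left(-\frac{t^2(h^2-R^2)}2\right)=\frac F{2k}.$$
By Markov's inequality, $H_j$ contains more than $2F$ such constraints with probability at most $1/4$.

So with conditional probability at least $1/4$, the bucket contains $\ell^*$ and at most $2F$ constraints that do not cut the node. The test then finds a cutting constraint. The code exists with probability at least $1/2$, so each codebook succeeds with probability at least $1/8$. The test fails with probability at most $(7/8)^{C\ln n}$.

The number of nodes is polynomial and does not depend on $C$. For large $C$, a union bound over all nodes completes the proof. ∎

## C Missing proofs from Section 5

We use the two-set form of Borell's noise stability theorem [6]; see also [16].

> Let $Y$ and $Y'$ be standard Gaussian vectors in $\mathbb R^d$, jointly Gaussian with $\mathbb E[Y'Y^T]=\gamma I$, where $0<\gamma<1$. If measurable sets $A$ and $B$ satisfy $\mu(A)=\Pr[Y_1\ge s]$ and $\mu(B)=\Pr[Y'_1\ge\xi]$, then
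> $$\Pr[Y\in A,\ Y'\in B]\le\Pr[Y_1\ge s,\ Y_1'\ge\xi].$$

**Proof of Lemma 8.** Define the positive function
$$f(q)=\Pr_x\left[-\gamma q+\sqrt{1-\gamma^2}\,x\in A\right]\big/\mu(A).$$
Then $\Pr[y\in A\mid Q]=\mu(A)\cdot\frac1k\sum_if(q_i)$.

Let $\beta=\min\big(\ln^2n/k,\ \sqrt{\ln n/k}\big)$. Our assumptions on $k$ give $\beta=o(1)$, $\beta=n^{-\kappa+o(1)}$ and $k\beta=\omega(\log n)$. Choose $\lambda>0$ and a set $B$ with $\mu(B)=\beta$, such that $f\ge\lambda$ on $B$ and $f\le\lambda$ outside $B$.

Put $F=\min(f,\lambda)$. Then $0\le F\le\lambda$ and $\mathbb EF\ge\beta\lambda$. By the Chernoff bound,
$$\Pr\left[\frac1k\sum_iF(q_i)<\frac{\mathbb EF}2\right]\le\exp\left(-\frac{k\,\mathbb EF}{8\lambda}\right)\le e^{-k\beta/8}=n^{-\omega(1)}.$$
As $f\ge F$, it remains to show that $\mathbb EF\ge n^{-\sigma-o(1)}$.

Apply Borell's theorem to $Y=y$ and $Y'=-q_J$, with the sets $A$ and $-B$. Taking complements within the event $Y\in A$ gives
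$$\mathbb EF\ge\int_{\mathbb R^d\setminus B}f\,d\mu=\Pr[q_J\notin B\mid y\in A]\ge\Pr[Y_1'<\xi\mid Y_1\ge s].$$
Here $\xi=(\sqrt\kappa+o(1))\sqrt{2\ln n}$. Also $s\le s_0:=\sqrt{2\rho\ln n}$, because $\mu(A)\ge n^{-\rho}$.

Conditioned on $Y_1\ge s$, the event $Y_1>s_0+1$ has probability at most $\Pr[Y_1>s_0+1]/\Pr[Y_1\ge s_0]\le e^{-s_0}\le1/2$. Write $Y_1'=\gamma Y_1+\sqrt{1-\gamma^2}\,N$, where $N$ is an independent standard Gaussian. We get
$$\mathbb EF\ge\frac12\Pr\left[N<\frac{\xi-\gamma(s_0+1)}{\sqrt{1-\gamma^2}}\right]=n^{-\sigma-o(1)}.$$
This bound does not depend on $A$. ∎

**Proof of Theorem 9.**

*Item 1.* If $\kappa\ge\alpha^2$, the single set $\mathbb R^d$ suffices. Otherwise, fix $\rho'$ with $\rho^*<\rho'<\min(\rho,1)$. Since $\Psi(\rho')>\sqrt\kappa$, we can choose $\gamma<\alpha$ and $\varepsilon$ so that Lemma 3 applies, $(1+\varepsilon)^2\rho'\le\rho$, and
$$(\gamma-3\varepsilon)\sqrt{\rho'}-\sqrt\kappa>\sqrt{(1-\gamma^2)(1-\rho')}.\tag{5}$$
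Set $h=\sqrt{\ln(2k)/(\rho'\ln n)}$. Then $t^2=2\rho'\ln n$ and $m=O(n^\rho)$. By (5), $h=\sqrt{\kappa/\rho'}+o(1)<\gamma-3\varepsilon$. The scheme has replication at most $3|Z|$, and a query opens $O(m)$ sets.

Consider a point $x$ in an active shell and one codebook. Apply Lemma 4 to $\hat x$, and condition as in its item 3.

If $x$ is near, each constraint lies in $H_j$ with probability at most $e^{-t^2h^2/2}=1/(2k)$. So $H_j$ is empty with conditional probability at least $1/2$, and each codebook captures $x$ with probability at least $1/4$. Allowing for the failure of Lemma 2, the scheme captures $x$ with probability at least $1-(3/4)^3-n^{-3}>1/2$.

If $x$ is far, take $\ell\in H$ with $\ell(\hat x)\ge\gamma$. Since $\theta_\ell\ge0$, we have $\|\Pi v_\ell\|\ge\langle v_\ell,\hat x\rangle\ge\gamma$. The bucket $H_j$ can be empty only if $N_\ell<h+3\varepsilon-\gamma$. By (5), this has probability at most
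$$\exp\left(-\frac{t^2(\gamma-3\varepsilon-h)^2}{2(1-\gamma^2)}\right)\le n^{\rho'-1}.$$
A point never lies in more than three opened sets. So the expected number of opened sets containing $x$ is at most $3n^{\rho'-1}+3n^{-3}$, and the cost is $O(n^\rho)$.

*Item 2.* Fix $0<\rho<\rho^*$. Then $\rho<1$ and $\Psi(\rho)<\sqrt\kappa$. So for $\gamma>\alpha$ close enough to $\alpha$, the exponent in Lemma 8 satisfies $\sigma<1-\rho$.

Draw $Q$, $x$ and $y$ as in Section 5, independently of the scheme. Then $x-q_i\sim N(0,2I)$ and $y-q_J\sim N(0,2(1+\gamma)I)$. Choose $\zeta>0$ with $(1+\gamma)(1-\zeta)\ge c^2(1+\zeta)$, and scale the space so that $r^2=2d(1+\zeta)$. By concentration of the $\chi^2$ distribution, $x$ is near and $y$ is far except with probability $(k+1)e^{-\Omega(d)}\le n^{-2}$.

Suppose that the cost is $T\le n^\rho/10$. Since $x$ is independent of $Q$ and of the scheme, item 2 of Definition 1 gives
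$$\mathbb E\sum_{i\in I(Q)}\mu(A_i)\ge\frac12-o(1).\tag{6}$$
We split this sum into three parts.

1. Sets with $\mu(A_i)<n^{-\rho}$ contribute at most $Tn^{-\rho}\le1/10$.
2. Larger sets for which (4) fails contribute at most $n^{-\omega(1)}\,\mathbb E\sum_i\mu(A_i)\le n^{-\omega(1)}S=o(1)$. Here we summed over all sets of the scheme, whether opened or not.
3. The remaining sets contribute at most $n^{\sigma+o(1)}\,\mathbb E\,|\{i\in I(Q):y\in A_i\}|$. Given $Q$ and $y$, the expectation is at most $T/n$ if $y$ is far, and at most $T$ otherwise. So this part is at most $n^{\sigma+o(1)}(T/n+T/n^2)=o(1)$.

This contradicts (6). Hence $T>n^\rho/10$ for all large $n$. Since $\rho<\rho^*$ was arbitrary, the claim follows. ∎

## D Missing proofs from Section 6

**Proof of Lemma 10.** Let $\nu_x$ be the distribution of $(g_1,\dots,g_L)$ when $g_i=\tau x+N_i$ for independent standard Gaussian vectors $N_i$. Then $d\nu_x=W_x\,d\nu_0$. The vector $N=L^{-1/2}\sum_iN_i$ is also standard Gaussian. Under $\nu_x$, for any point $q$,
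$$\ln\frac{w_x(g_i)}{w_q(g_i)}=\frac{\tau^2}2\|x-q\|^2+\tau\langle N_i,x-q\rangle,\qquad\ln\frac{W_x}{W_q}=\frac{t^2}2\|x-q\|^2+t\langle N,x-q\rangle.\tag{7}$$

We use two facts about a table. First, there are $M^L$ cells, each with density $M^{-L}$ with respect to $d\nu_0\,du$, for $u\in[0,M]^L$. So the expected number of cells in a region is at most its measure under $d\nu_0\,du$.

Second, a pair satisfies $u\le w_x(g)$ with some probability $p\le1/M$. The cell selected by $x$ therefore has density
$$\zeta^L\prod_i\mathbf 1\big[u_i\le\min(w_x(g_i),M)\big],\qquad\text{where }\zeta=\frac1M\sum_{j=0}^{M-1}(1-p)^j\in[1/e,1].\tag{8}$$
The missing mass is the probability that $x$ is omitted.

*Item 1.* The expected number of candidates is at most $\int n^\rho W_z\,d\nu_0=n^\rho$.

A candidate vetoed by $q$ has $KW_q<U\le n^\rho W_z$. Since $n^\rho=e^{t^2b^2/2}$, this implies $\ln(W_z/W_q)>t^2a^2/2+ta\xi$. Under $\nu_z$, by (7) and $\|z-q\|\le a$, this requires $\langle N,z-q\rangle>a\xi$. That event has probability at most $e^{-\xi^2/2}\le1/k$. So $q$ vetoes at most $n^\rho/k$ candidates in expectation.

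The candidates form a product of $L$ lists. To enumerate those vetoed by $q$, sort each list by decreasing $u/w_q(g)$ and run a depth-first search. Extend a partial choice only if completing it with the first entries of the remaining lists gives a product larger than $K$. Stop scanning a list at the first failure.

Every extension leads to a vetoed cell. So this takes time $O(M\log n)$, plus $O(1)$ per vetoed cell. We mark these cells in an array of all candidates. The total expected time is $O(kM\log n+n^\rho)$, which is within the bound because $\eta<\rho-\kappa$.

*Item 2.* Let $x$ be near, and consider three events under $\nu_x$.

- We have $\langle N_i,x-z\rangle\le0$ for all $i$. This has probability at least $2^{-L}$.
- We have $\langle N,z-q\rangle\le a\xi$ for all $q\in Q$. This fails with probability at most $ke^{-\xi^2/2}=2^{-L-2}$.
- We have $w_x(g_i)\le M$ for all $i$. Since $\mathbb E\,w_x(g_i)=e^{\tau^2\|x\|^2}\le e^{\tau^2\Lambda^2}$, this fails with probability at most $2^{-L-2}$, by Markov's inequality.

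All three hold with $\nu_x$-probability at least $2^{-L-1}$. By (8), $x$ selects a cell in which they hold with probability at least $e^{-L}2^{-L-1}$.

In such a cell, (7) and $\|x-z\|\le b$ give $u_i\le w_x(g_i)\le n^{\rho/L}w_z(g_i)$, so the cell is a candidate. The first two events also give $\langle N,x-q\rangle\le a\xi$ for all $q\in Q$. With $\|x-q\|\le1$, (7) yields $U\le W_x\le KW_q$. So the cell is not vetoed.

*Item 3.* Let $\|x-q\|\ge c'$ for some $q\in Q$, and put $\Delta=\alpha't/2-a\xi$. Using $2ab\le1$ and our choice of $c'$,
$$2b\Delta\ge\big(\alpha'\sqrt\rho-\sqrt\kappa-o(1)\big)\sqrt{2\ln n}\ge2c'\sqrt{2(1-\rho)\ln n}.$$
As $b\le1$, we get $\Delta\ge c'\sqrt{2(1-\rho)\ln n}$. Let $\lambda=\Delta/(tc'^2)$, so that $0<\lambda<1/2$.

We bound $\mathbf 1[U\le KW_q]$ by $(KW_q/U)^\lambda$ and integrate against (8). The probability that $x$ selects a cell not vetoed by $q$ is at most
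$$\frac{K^\lambda}{(1-\lambda)^L}\int W_q^\lambda W_x^{1-\lambda}\,d\nu_0=\frac{K^\lambda}{(1-\lambda)^L}\,e^{-\lambda(1-\lambda)t^2\|x-q\|^2/2}.$$
This is at most
$$2^Le^{-\lambda t\Delta+\lambda^2t^2c'^2/2}=2^Le^{-\Delta^2/(2c'^2)}\le2^Ln^{\rho-1}.\qquad∎$$

**Proof of Theorem 11.** The assumptions remain true if $\rho$ is decreased slightly. It therefore suffices to prove a query time of $O(dk\log n)+\tilde O(n^\rho)$.

Let $j_0=\lceil2/(1-\rho)\rceil$. For each $b$ we build $C$ independent tables. By item 2 of Lemma 10, we can choose the constant $C$ so that a near point is reported by at least $j_0$ of them with probability at least $0.9$.

A query finds the unvetoed candidates in each table and adds up their sizes. There are two cases.

1. Some table reports more than $n^\rho\ln n$ points. We return a uniformly random reported point from the first such table. Each table reports at most $2^Ln^\rho$ far points in expectation. So the probability that this case occurs and the returned point is far is at most $C2^L/\ln n=o(1)$.
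2. Otherwise, we list all reported points and return one that is reported by at least $j_0$ tables, if there is one. The probability that some far point is reported this often is at most $n\,2^C(2^Ln^{\rho-1})^{j_0}=O(1/n)$.

If a near point exists, the query succeeds with probability at least $0.9-o(1)$. The time bound follows from item 1 of Lemma 10.

There are $O(1)$ tables. Each stores $O(M\log n)$ numbers and at most one reference to each data point, and is built in time $O(nM\log n)$. Together with the cost of $\varphi$, this gives the bounds on size and preprocessing.

Finally, associate with each cell the set of points of $\mathbb R^d$ that select it, and let $I(Q)$ consist of the unvetoed candidates. These choices do not depend on $P$. By Lemmas 2 and 10, they satisfy Definition 1 with $S=O(1)$ and $T=O(n^\rho)$. ∎
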